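\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}\newtheorem{prop}{Proposition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp worst-case thresholds for computing a likelihood ratio test in a
binary-response model based on support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hinge loss of the support vector machine (SVM) defines a binary-response
regression model whose log-likelihood is not concave. We study the likelihood
ratio statistic $\Lambda^*$ for the hypothesis that all parameters are zero, on
worst-case samples of size $n$ whose dimension is part of the input. For an
explicit constant $I\approx0.835$, it is NP-hard to distinguish $\Lambda^*\le1$
from $\Lambda^*\ge cn/\log^2n$ when $c<I^2$. When $c>I^2$ and $n$ is large, a
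linear program followed by a line search distinguishes the two cases. The
unpenalized SVM, a common substitute for the maximum likelihood estimator, is
weaker: after recalibration, its threshold is $(2I\log2)\,n/\log n$. We extend
both results to larger critical values, and find the exact threshold exponents
for a family of slightly steeper links.
\end{abstract}

\section{Introduction}

Let $\{(\bm x_i,y_i)\}_{i=1}^n$ be a sample of covariates
$\bm x_i\in\mathbb R^d$ and responses $y_i\in\{-1,1\}$. Write
$\tilde{\bm x}^\top=(1,\bm x^\top)$, $\bth^\top=(\alpha,\bm\beta^\top)$,
$[x]_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. Nguyen and Fryer (2020) studied the
regression model
\begin{equation}\label{model}
f(y|\bm x;\bth)=\frac{\exp(-[1-y\tilde{\bm x}^\top\bth]_+)}
{\exp(-[1-\tilde{\bm x}^\top\bth]_+)+\exp(-[1+\tilde{\bm x}^\top\bth]_+)}
\end{equation}
(see also Sollich, 2002). Its numerator comes from the support vector machine
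(SVM) of Cortes and Vapnik (1995). If the denominator is dropped, as in Polson
and Scott (2011), then maximizing the likelihood amounts to fitting an
unpenalized SVM. Nguyen and Fryer kept the denominator, and gave conditions for
the existence, consistency and asymptotic normality of the maximum likelihood
estimator (MLE). The log-likelihood is then not concave. They maximized it by a
quasi-Newton method, and pointed to other methods with convergence guarantees.

In this paper we determine how much any efficient method can guarantee for a
basic use of the MLE, the likelihood ratio test of $\bth=\mathbf0$. Put
\[
\Lambda(\bth)=2\sum_{i=1}^n\log\frac{f(y_i|\bm x_i;\bth)}{f(y_i|\bm x_i;\mathbf0)},
\qquad\Lambda^*=\sup_{\bth\in\mathbb R^{d+1}}\Lambda(\bth).
\]
If the sample is balanced, meaning that both responses occur equally often, then
$\Lambda^*$ is also the statistic for testing $\bm\beta=\mathbf0$. To reject at
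a critical value $S\in\mathbb N$, it suffices to find one $\bth$ with
$\Lambda(\bth)>S$. We ask how large $\Lambda^*$ must be before this can always be
done in polynomial time. The data are arbitrary rational numbers, and $d$ is
part of the input.

Let $R=n/S$ be large. We prove that, unless $\mathrm P=\mathrm{NP}$, the answer is
\[
(I^2+o(1))\frac n{\log^2R},
\]
where
\begin{equation}\label{I}
I=\int_0^1\frac{\log\cosh u}{u^2}\,du+1-\log2
+\int_1^\infty\frac{\log(1+e^{-1-u})}{u^2}\,du\approx0.835.
\end{equation}
In particular, it is NP-hard to tell a statistic below $1$ from one that is
almost linear in $n$. For the unpenalized SVM, with its scale and intercept
refitted by maximum likelihood, the answer is $(2I\log2+o(1))\,n/\log R$. This
second result needs no complexity assumption.

These thresholds come from a particular feature of \eqref{model}. As a function
of $y\tilde{\bm x}^\top\bth$, the log-likelihood of one observation has the same
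slope at zero as at $-\infty$. It therefore stays a bounded distance below its
tangent on the negative half-line, and $I$ is a weighted integral of that
distance. For a family of links that are slightly steeper outside the margin, we
show that the threshold falls by a power of $n$, and we identify the power.

Hardness results are known for other non-convex fitting problems. Examples are
the zero--one loss (Guruswami and Raghavendra, 2009), Tukey regression (Clarkson
et al., 2019) and, under different assumptions, single neurons with squared loss
(Diakonikolas et al., 2022). They do not cover \eqref{model}. Replacing a loss by
its convex envelope is a standard device (cf.\ Udell and Boyd, 2016), but the
general error bounds are of order $n$ here, which exceeds the thresholds above.
The closest results in form concern the gain of a maximum cut over a random cut
(Charikar and Wirth, 2004; Khot and O'Donnell, 2009). Regarding the SVM, Chang et
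al.\ (2026) gave distributional conditions under which it estimates the slopes
of a binary choice model consistently, up to scale. We know of no earlier
approximation guarantee or hardness result for the likelihood of \eqref{model}.

Section 2 gives the algorithm, and Section 3 gives the matching lower bound.
Section 4 applies the same methods to the SVM and to steeper links. Section 5
contains remarks on consequences and scope. Each proposition is stated after the
argument that proves it.

\section{The likelihood ratio statistic}

\subsection{The contribution of one observation}

Call $m_i=y_i\tilde{\bm x}_i^\top\bth$ the margin of observation $i$. Then
$f(y_i|\bm x_i;\bth)=F(m_i)$, where $F(m)=1/(1+e^{-g(m)})$ and
$g(m)=[1+m]_+-[1-m]_+$. Hence
\[
\Lambda(\bth)=2\sum_{i=1}^nk(m_i),\qquad k(m)=\log(2F(m))=m-r(m),
\]
where $k$ is increasing, $k(0)=0$, and
\[
r(m)=\begin{cases}
1-\log2+\log(1+e^{m-1}),&m\le-1,\\
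\log\cosh m,&|m|\le1,\\
m-\log2+\log(1+e^{-m-1}),&m\ge1.
\end{cases}
\]
Let $\phi(u)=r(-u)$ for $u\ge0$, and $\phi(u)=0$ for $u<0$. Then \eqref{I} reads
$I=\int_0^\infty\phi(u)u^{-2}\,du$. We need four properties of these functions.

First, $r'$ equals $1/(1+e^{1-m})$, $\tanh m$ and $1/(1+e^{-1-m})$ on the three
pieces. Thus $|r'(m)|\le\min\{|m|,1\}$, and $r$ is convex on $[0,\infty)$. On
$[-1,1]$ we have $r(m)\ge m^2/2-m^4/12$. On $(-\infty,-1]$, $r$ lies between
$1-\log2>0.3$ and $\log\cosh1<1/2$.

Second, $|u\phi'(u)|\le2\phi(u)$. On $(0,1)$ this follows from the concavity of
$\tanh$, and on $(1,\infty)$ the left side is at most $e^{-2}$. For $\lambda>0$,
integration gives
\[
\phi(\lambda u)\ge\min\{\lambda^2,\lambda^{-2}\}\phi(u)\ge(1-2|\lambda-1|)\phi(u).
\]
The inequality between the outer terms is trivial for $\lambda\le0$.

Third, the bounds on $r$ and $r'$ show that $\sqrt\phi$ is $1$-Lipschitz. For
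$0<\eps<1$, the Cauchy--Schwarz inequality then gives
$\phi(u)\le\phi(u+\alpha)/(1-\eps)+\alpha^2/\eps$. Since $\phi\le1/2$, we may
replace $\alpha^2$ by $\min\{\alpha^2,1\}$.

Fourth, $F$ is concave on $[0,\infty)$, where $g(m)=\min\{2m,m+1\}$. Hence
$k(tm)\ge\log(1-t+te^{k(m)})$ for $m\ge0$ and $t\in[0,1]$. The function
$x\mapsto\log(1-t+te^x)$ has value $0$ and slope $t$ at zero. Its second
derivative is $p(1-p)$, where $p=te^x/(1-t+te^x)$, and $p\in[t,1/2]$ when
$0\le x\le\log2$ and $t\le1/3$. We have obtained the following facts.

\begin{prop}\label{p:basic}
\begin{enumerate}
\item[(a)] We have $0.3\min\{m^2,1\}\le r(m)\le m^2/2$ and $0\le\phi\le1/2$, and
$r$ is convex on $[0,\infty)$. In particular, $I\le1$ and
$k(m)\le\min\{m,\log2\}$.
\item[(b)] For $u>0$ and $v\in\mathbb R$, $\phi(u+v)\ge(1-2|v|/u)\phi(u)$.
\item[(c)] For $u,\alpha\in\mathbb R$ and $0<\eps<1$,
$\phi(u+\alpha)\ge(1-\eps)\phi(u)-\min\{\alpha^2,1\}/\eps$.
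\item[(d)] For $m\ge0$ and $0\le t\le1/3$, $k(tm)\ge tk(m)+t(1-t)k(m)^2/2$.
\end{enumerate}
\end{prop}

\subsection{A concave relaxation}\label{s:relax}

The function $\bar k(m)=m-r([m]_+)$ is concave and at least $k$. Put
$\bar\Lambda(\bth)=2\sum_i\bar k(m_i)$. We wish to turn a large value of
$\bar\Lambda$ into a large value of $\Lambda$ by shrinking $\bth$.

Fix $\bth$ with $\bar\Lambda(\bth)>0$. Let $m$ be the margin of a uniformly
chosen observation, with positive and negative parts $m_+$ and $m_-$. Set
\[
\delta=\E\bar k(m)=\frac{\bar\Lambda(\bth)}{2n},\quad\xi=\E k(m_+),\quad
\mu=\delta+\frac{\xi^2}2,\quad\Gamma=\max_{0\le t\le1}\E k(tm)\ge0.
\]
Since $\delta=\xi-\E m_-$, we have $\E m_-\le\xi\le\mu/\sqrt{2\delta}$. Next,
$k(tm)=k(tm_+)-tm_--\phi(tm_-)$. Proposition~\ref{p:basic}(d) and Jensen's
inequality therefore give
\[
\E k(tm)\ge t(1-t)\mu-\E\phi(tm_-),\qquad0\le t\le1/3.
\]
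We integrate this against $t^{-2}$ over $[t_0,1/3]$, and use the identity
\begin{equation}\label{scale}
\int_0^\infty\phi(tu)\,t^{-2}\,dt=Iu,\qquad u\ge0.
\end{equation}
The result is
\[
\frac\Gamma{t_0}\ge\mu\Big[\log\frac1{3t_0}-\frac13-\frac I{\sqrt{2\delta}}\Big].
\]
The bracket equals $1$ for $t_0=\frac13\exp(-4/3-I/\sqrt{2\delta})$, so
$\Gamma\ge\delta t_0$. Since $3e^{4/3}<12$, we obtain the following inequality.

\begin{prop}\label{p:shrink}
For every sample and every $\bth$ with $\bar\Lambda(\bth)>0$,
\[
\max_{0\le t\le1}\Lambda(t\bth)\ge\frac{\bar\Lambda(\bth)}{12}
\exp\Big(-I\sqrt{n/\bar\Lambda(\bth)}\Big).
\]
\end{prop}

\subsection{Computation}\label{s:comp}

The function $\bar k$ is concave and $1$-Lipschitz. It equals $m$ for $m\le0$,
and is within $e^{-m}$ of $\log2$ for $m\ge0$. It is therefore uniformly within
$1/(4n)$ of a minimum of polynomially many rational affine functions. For these
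one may take $m$, $\log2$ and the tangents on a fine grid of $[0,\log(16n)]$,
rounded so that the slopes stay in $[0,1]$. A linear program thus yields
$\bar\bth$ with $\bar\Lambda(\bar\bth)\ge\sup\bar\Lambda-1\ge\Lambda^*-1$.

Likewise, $k$ is Lipschitz and approaches its two asymptotes exponentially fast.
It is thus uniformly within $1/(4n)$ of a rational piecewise linear function with
polynomially many pieces. Checking all the resulting breakpoints in $t$
maximizes $\Lambda(t\bar\bth)$ over $[0,1]$ to within $1$. Call the output
$\hat\bth$. If $\Lambda^*>1$, then Proposition~\ref{p:shrink} gives
\begin{equation}\label{alg}
\Lambda(\hat\bth)\ge\frac{\Lambda^*-1}{12}\exp\Big(-I\sqrt{n/(\Lambda^*-1)}\Big)-1.
\end{equation}

Now let $I^2<c'<c$, and suppose that $\Lambda^*\ge cn/\log^2R$. As $n\ge R$, we
have $\Lambda^*-1\ge c'n/\log^2R$ for large $R$. The right side of \eqref{alg} is
then at least $c'SR^{1-I/\sqrt{c'}}/(12\log^2R)-1$, which exceeds $2S$ for large
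$R$.

\begin{prop}\label{p:alg}
The estimate $\hat\bth$ is computable in polynomial time. For every $c>I^2$ there
is an $R_0$ such that, whenever $S\in\mathbb N$ and $R=n/S\ge R_0$,
\[
\Lambda^*\ge\frac{cn}{\log^2R}\quad\text{implies}\quad\Lambda(\hat\bth)\ge2S.
\]
Such samples can therefore be distinguished in polynomial time from those with
$\Lambda^*\le S$.
\end{prop}

\section{The lower bound}

\subsection{Mirrored samples}

We describe a sample by a list of $n/2$ linear forms in $\bm\beta$. The form
$z=\bm z^\top\bm\beta$ stands for the two observations $(\bm z,1)$ and
$(-\bm z,-1)$, whose margins are $z\pm\alpha$. Such a sample is balanced. Call
$\frac12[k(z+\alpha)+k(z-\alpha)]$ the \emph{contribution} of the form. Then
$\Lambda(\bth)$ is four times the total contribution, and
\begin{equation}\label{trivial}
\text{a form with value $z$ contributes at most }\min\{z,1\}.
\end{equation}

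A large group of equal forms controls the intercept. Since $r\ge0$ and $r$ is
superadditive on $[0,\infty)$, a form with value $z\ge0$ contributes at most
\begin{equation}\label{bulk}
z-\tfrac12r(z+|\alpha|)\le z-\tfrac12r(z)-0.15\min\{\alpha^2,1\}.
\end{equation}
Suppose that $N$ forms have the value $z\ge0$, and that $M\le\eps N/7$ other
forms have arbitrary values $-u_1,\dots,-u_M$. By \eqref{bulk}, the inequality
$r(-u)\ge\phi(u)$ and Proposition~\ref{p:basic}(c), their total contribution is,
for every $\alpha$, at most
\begin{equation}\label{mirror}
Nz-\sum_{j=1}^Mu_j-\frac N2r(z)-(1-\eps)\sum_{j=1}^M\phi(u_j).
\end{equation}

\subsection{A harmonic design}\label{s:design}

We now build a design that nearly attains equality in the argument of
Section~\ref{s:relax}. The margins $-t/j$, for $j=1,2,\dots$, incur a total cost
$\sum_j\phi(t/j)\approx It$. This cancels any linear gain $bt$ with $b<I$.

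Fix a rational $b\in(0,I)$, and put $\eps=(I-b)/3\le1/3$. There is a
$T\in\mathbb N$, depending only on $b$, such that
\begin{equation}\label{riemann}
\sum_{j=1}^J\phi(t/j)\ge(I-\eps)t\quad\text{whenever }T\le t\le J/T.
\end{equation}
Indeed, $t^{-1}\sum_{j\le Xt}\phi(t/j)$ is a Riemann sum that tends to
$\int_0^X\phi(1/x)\,dx$ as $t\to\infty$, and this integral tends to $I$ as
$X\to\infty$.

Fix also $B\in\mathbb N$, and put $W=10(B+T)^2$. The design takes as input an
even $n$, integers $1\le S\le Q$ with $R=n/S>1$, and a number $M_0\le BQ$ of
places that are reserved for later use. It also takes linear forms
$\zeta_1,\dots,\zeta_Q$ whose sum is identically zero. Let $t$ be the first
coordinate of $\bm\beta$, and set
\[
\tau=\frac n{Q\log^2R},\qquad L=\lceil\log_2(Q/S)\rceil,\qquad
\varrho=\frac{1+\log(Q/S)}{\log R}.
\]
Let $J$ be an integer within $1$ of $3T\tau$. The design has three groups of forms:
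\begin{itemize}
\item the \emph{harmonic} forms $-(t+\zeta_i)/j$, for $i\in[Q]$ and $j\in[J]$;
\item the \emph{dyadic} forms, namely $\lceil2^{-j}WQ\rceil$ copies of $-2^jt$,
for $0\le j\le L$;
\item the \emph{bulk} forms, namely $N$ copies of $ht$.
\end{itemize}
We choose $N$ so that there are $n/2-M_0$ forms, and then choose the rational
number $h$ so that the forms sum to $bQt$.

Asymptotic notation for this design refers to $\varrho\to0$, uniformly in the
input, with $b$ and $B$ fixed. In this limit $R\to\infty$ and $\tau=R^{1-o(1)}$,
so $\sum_{j\le J}1/j\sim\log R$. Since $2^L\le2Q$, there are $O(Q)$ dyadic forms,
and their coefficients have total size at most $(L+1)(W+2)Q=o(Q\log R)$. There
are $QJ=o(n)$ harmonic forms. Consequently,
\begin{equation}\label{sizes}
N\sim\frac n2,\qquad h\sim\frac{2Q\log R}n,\qquad Nh^2\sim\frac{2Q}\tau,\qquad
h\tau\to0.
\end{equation}

Let $G_0$ be the total contribution of the three groups. Suppose that $t>0$, and
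put $\bar\zeta=Q^{-1}\sum_i|\zeta_i|$ and $x=Q\min\{t,1\}$. For small $\varrho$,
\eqref{mirror} gives
\[
G_0\le G_1-(1-\eps)\Sigma_D,\qquad G_1=bQt-\frac N2r(ht)-(1-\eps)\Sigma_H.
\]
Here $\Sigma_H$ and $\Sigma_D$ are the sums of $\phi(-z)$ over the harmonic and
the dyadic forms $z$. We bound $G_1$ on three ranges of $t$.

If $t\le T$, then $G_1\le Qt\le Tx$.

If $T\le t\le J/T$, then Proposition~\ref{p:basic}(b) and \eqref{riemann} give
$\Sigma_H\ge Q(I-\eps)[t-2\bar\zeta]_+$. Since
$b+\eps\le(1-\eps)(I-\eps)\le1$, it follows that $G_1\le Q(2\bar\zeta-\eps t)$.

If $t\ge J/T$, we use that $Nr(ht)/(2t)$ is nondecreasing in $t$. By
\eqref{sizes}, its value at $J/T\sim3\tau$ is $(3/2+o(1))Q$. Hence $G_1\le0$.

It remains to bound $\Sigma_D$. If $t\ge2^{-L}$, then the least $j\ge0$ with
$2^jt\ge1$ satisfies $2^{-j}\ge\min\{t,1\}/2$, and so $\Sigma_D\ge0.15Wx$. If
$t<2^{-L}$, then the forms with $j=L$ give
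$\Sigma_D\ge0.3WQ2^Lt^2\ge0.3Wx^2/S$. In both cases,
\[
(1-\eps)\Sigma_D\ge(B+T)^2\min\{x,x^2/S\}\ge(B+T)x-S/4.
\]
Together, these bounds give the following result.

\begin{prop}\label{p:design}
If $\varrho$ is small enough in terms of $b$ and $B$, then for every $\alpha$,
\[
G_0\le\begin{cases}
S/4-BQt,&0<t<1,\\
S/4-BQ+Q[2\bar\zeta-\eps t]_+,&t\ge1.
\end{cases}
\]
\end{prop}

\subsection{Label Cover}

An instance of Label Cover is a bipartite graph without isolated vertices, with
edge set $\mathcal E$ and a map $\pi_e:[\kappa]\to[\kappa]$ for each edge. A
labeling $\sigma$ of the vertices satisfies $e=(u,v)$ if
$\pi_e(\sigma(u))=\sigma(v)$. The value of the instance is the largest fraction
of edges that one labeling satisfies. We use the following theorem (Arora and
Safra, 1998; Arora et al., 1998; Raz, 1998): \emph{for every $\eta\in(0,1)$ there
is a $\kappa$ such that it is NP-hard to distinguish instances of value $1$ from
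instances of value at most $\eta$.}

Following Feige and Lov\'asz (1992) and Bellare and Rogaway (1995), we represent
labels by vectors of weights. Let $\bm\beta$ consist of $t$ and one vector
$\bm w_u\in\mathbb R^\kappa$ for each vertex $u$. Put
$(\Pi_e\bm w)(s)=\sum_{s':\pi_e(s')=s}w(s')$. The $3\kappa+2$ \emph{edge forms}
of $e=(u,v)$ are the coordinates of $\bm w_u$, $\bm w_v$ and
$\Pi_e\bm w_u-\bm w_v$, together with two copies of $t-\mathbf1^\top\bm w_u$.
They sum to $2t$. Let $V_e$ be the sum of their negative parts, and let $V$ be
the average of $V_e$ over the edges.

Suppose that the value is at most $\eta$ and that $t>0$. We show that the
Euclidean norms $\|\bm w_v\|$ are small on average unless $V$ is large. By
homogeneity, take $t=1$. For every vertex $u$, set
$\bm p_u=[\bm w_u]_+/\max\{1,\|[\bm w_u]_+\|_1\}$. For an edge $e=(u,v)$,
\[
\|[\bm w_v]_+\|_1-1=\|[-\bm w_v]_+\|_1+\mathbf1^\top(\bm w_v-\Pi_e\bm w_u)
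+(\mathbf1^\top\bm w_u-1)\le V_e,
\]
and similarly $\|[\bm w_u]_+\|_1-1\le V_e$. Thus $\|\bm w_u-\bm p_u\|_1$ and
$\|\bm w_v-\bm p_v\|_1$ are both at most $2V_e$. As $\Pi_e$ is a contraction for
$\|\cdot\|_1$, we get $\|[\bm p_v-\Pi_e\bm p_u]_+\|_1\le5V_e$. So $\bm w_v$ is
within $7V_e$ of the coordinatewise minimum of $\bm p_v$ and $\Pi_e\bm p_u$, and
\[
\|\bm w_v\|\le(\bm p_v^\top\Pi_e\bm p_u)^{1/2}+7V_e.
\]
Label the vertices independently, giving $u$ the label $s$ with probability at
least $p_u(s)$. Edge $e$ is satisfied with probability at least
$\bm p_v^\top\Pi_e\bm p_u$, so these quantities average to at most $\eta$.
Jensen's inequality completes the argument.

\begin{prop}\label{p:lc}
If the instance has value at most $\eta$, then for every $\bm\beta$ with $t>0$,
\[
|\mathcal E|^{-1}\sum_{(u,v)\in\mathcal E}\|\bm w_v\|\le\sqrt\eta\,t+7V.
\]
\end{prop}

\subsection{NP-hardness}\label{s:hard}

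We choose the forms $\zeta_i$ so that a satisfying labeling concentrates the
harmonic margins on a small fraction of the observations, without changing their
sum. Since $\phi$ is bounded, this removes most of their cost. We attach an
independent perturbation to each label, as is usual in dictatorship tests (see,
e.g., Feldman et al., 2012).

Let $0<c<I^2$. Choose a rational $b\in(\sqrt c,I)$, which fixes $\eps$ and $T$.
Choose an integer $q\ge3$ with $b^2-6T/q>c$. Put $\eta=\eps^2/(4q)$, take the
corresponding $\kappa$, and set $K=14q$ and $B=2K+3\kappa+2$.

Given an instance, define $P=|\mathcal E|q^\kappa$ forms
\[
\zeta_{e,\omega}=\sum_{s=1}^\kappa w_v(s)\big(q\,\mathbb I\{\omega_s=1\}-1\big),
\qquad e=(u,v)\in\mathcal E,\quad\omega\in[q]^\kappa,
\]
where $\mathbb I$ is the indicator. For uniform $\omega$, the coefficients are
independent, with mean $0$ and variance $q-1$. The forms therefore sum to zero.
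If the value is at most $\eta$ and $t>0$, then Proposition~\ref{p:lc} bounds
their mean absolute value by
\begin{equation}\label{noise}
\bar\zeta\le\eps t/2+7\sqrt q\,V.
\end{equation}

Let $S(n)\in\mathbb N$ satisfy $S(n)\le n/R_0$ for all large $n$. Take
$n=2P^{A+1}$ for a large integer $A$, and put $S=S(n)$ and $Q=P\lceil S/P\rceil$.
If $S\ge P$, then $Q\le2S$ and $\varrho\le2/\log R_0$. If $S<P$, then $Q=P$ and
$R\ge P^A$, so $\varrho\le2/A$. Thus $\varrho$ is as small as we wish when $R_0$
and $A$ are large constants.

Use the design of Section~\ref{s:design}, with $Q/P$ copies of each
$\zeta_{e,\omega}$ as the $\zeta_i$. Fill $M_0=(3\kappa+2)Q$ reserved places with
$Q/|\mathcal E|$ copies of each edge form, multiplied by $K$. This sample is
built in polynomial time, and $d\le1+2\kappa|\mathcal E|\le P\le n^{1/A}$.

\emph{Value at most $\eta$.} If $t\le0$, then by \eqref{trivial} the total
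contribution is at most the sum of all the forms, which is $(b+2K)Qt\le0$. If
$0<t<1$, then the edge forms contribute at most $2KQt\le BQt$. If $t\ge1$, then
they contribute at most
\begin{equation}\label{edge}
Q(3\kappa+2-KV)\le BQ-KQV,
\end{equation}
while $[2\bar\zeta-\eps t]_+\le KV$ by \eqref{noise}. By
Proposition~\ref{p:design}, the total is at most $S/4$ in every case. Hence
$\Lambda^*\le S$.

\emph{Value $1$.} Let $\sigma$ satisfy every edge. Take $\alpha=0$, $t=b\tau/2$
and $w_u(s)=t\,\mathbb I\{s=\sigma(u)\}$ for every vertex $u$. The edge forms are
nonnegative, and so are their contributions. Moreover,
$t+\zeta_{e,\omega}=qt\,\mathbb I\{\omega_{\sigma(v)}=1\}$. A fraction $1/q$ of
the harmonic forms are therefore negative, and the rest are zero. By
Proposition~\ref{p:basic}(a) and \eqref{sizes},
\[
\Lambda^*\ge4\Big[bQt-\frac{Nh^2t^2}2-\frac{QJ}{2q}-O(Q)\Big]
=\Big(b^2-\frac{6T}q-o(1)\Big)\frac n{\log^2R}.
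\]
This is at least $cn/\log^2R$ for small $\varrho$, which proves our main result.

\begin{prop}\label{p:hard}
For every $c\in(0,I^2)$ there is an $R_0$ with the following property. Let
$S(n)\in\mathbb N$ be computable in time polynomial in $n$, with $S(n)\le n/R_0$
for all large $n$. Then it is NP-hard to distinguish between
\[
\Lambda^*\le S(n)\qquad\text{and}\qquad\Lambda^*\ge\frac{cn}{\log^2(n/S(n))}.
\]
This holds even for balanced samples in which $d$ is at most any fixed positive
power of $n$.
\end{prop}

\section{Applications}

\subsection{The support vector machine}

An unpenalized SVM solution $\check\bth=(\check\alpha,\check{\bm\beta})$
maximizes $\sum_i\min\{m_i,1\}$. We allow its scale and intercept to be refitted,
in the manner of Platt (1999), and put
\[
\Lambda_{\mathrm{SVM}}=\sup_{\alpha,t\in\mathbb R}\Lambda\big((\alpha,t\check{\bm\beta})\big).
\]

We first bound this from below. Let $m$ be the margin of a uniformly chosen
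observation under $\check\bth$, and let $H=\E\min\{m,1\}\le1$. The inequality
$k(x)\le(\log2)\min\{x/\log2,1\}$ and the optimality of $\check\bth$ give
$H\ge\Lambda^*/(2n\log2)$. Suppose that $H>0$. Then $\E m_-\le1$. Since
$k(tm_+)\ge t\min\{m_+,1\}-t^2/2$ for $t\ge0$, we have
\[
\E k(tm)\ge tH-t^2/2-\E\phi(tm_-).
\]
Define $\Gamma$ as in Section~\ref{s:relax}, and integrate against $t^{-2}$ over
$[t_0,H]$. By \eqref{scale}, $\Gamma/t_0\ge H\log(H/t_0)-H/2-I$. The choice
$t_0=He^{-3/2-I/H}$ gives
\[
\Lambda_{\mathrm{SVM}}\ge2nH^2e^{-3/2-I/H}.
\]
If $H\ge c'/\log R$ with $c'>I$, then the right side is at least a constant times
$SR^{1-I/c'}/\log^2R$. This exceeds $S$ for large $R$.

For the converse, take the design of Section~\ref{s:design} with $B=M_0=1$, $Q=S$
and $\zeta_i=0$, so that $\varrho=1/\log R$. Let $\bm\beta=(t,w)$ and
$D=\lfloor bQ/h\rfloor\sim bn/(2\log R)$. Change $D$ of the bulk forms to $ht+w$,
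and put $-w/n$ in the reserved place.

To find the SVM solution, give each form $ht+w$ the weight $1/(nD)$, and give
each form $ht$ the weight $(N-bQ/h-1/n)/(N-D)$. Both weights lie in $(0,1)$ for
large $R$. Give all other forms the weight $1$. The weighted sum of the forms is
identically zero, and $\alpha$ cancels within each mirrored pair. If $\lambda_i$
is the weight of observation $i$, then
\[
\sum_i\min\{m_i,1\}\le\sum_i(\lambda_im_i+1-\lambda_i)=\sum_i(1-\lambda_i).
\]
Equality holds exactly when all bulk margins equal $1$ and all other margins are
at most $1$. The unique SVM solution is therefore $(\alpha,t,w)=(0,1/h,0)$.

Refitting keeps $w=0$, so Proposition~\ref{p:design} and \eqref{trivial} give
$\Lambda_{\mathrm{SVM}}\le S$. On the other hand, the point $(0,0,\sqrt n)$ gives
\[
\Lambda^*\ge4Dk(\sqrt n)+4k(-1/\sqrt n)\sim(2b\log2)\,n/\log R.
\]
As $b$ may be arbitrarily close to $I$, the two bounds match.

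\begin{prop}\label{p:svm}
Let $S\in\mathbb N$, and let $R=n/S$ be large enough in terms of $c>0$.
\begin{enumerate}
\item[(a)] If $c>2I\log2$ and $\Lambda^*\ge cn/\log R$, then every unpenalized
SVM solution has $\Lambda_{\mathrm{SVM}}>S$.
\item[(b)] If $c<2I\log2$ and $n$ is even, then there is a balanced sample with
$d=2$ and a unique SVM solution, such that $\Lambda^*\ge cn/\log R$ and
$\Lambda_{\mathrm{SVM}}\le S$.
\end{enumerate}
\end{prop}

\subsection{Steeper links}

Replace $g$ by the odd continuous function with slope $2$ on $[-1,1]$ and slope
$\nu$ elsewhere. Then $\nu=1$ gives \eqref{model}, and $\nu=2$ gives logistic
regression. Fix a rational $\nu\in(1,2-\log2)$, and redefine $k$, $r$ and
$\Lambda$ accordingly for this subsection. The bound $k(m)\le\min\{m,\log2\}$,
the stated properties of $r$ on $[0,\infty)$, and Proposition~\ref{p:basic}(d)
hold by the same proofs. Hence so do \eqref{trivial} and \eqref{bulk}.

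Put $\psi(u)=-k(-u)-\nu u$, so that
\[
\psi(u)=\begin{cases}
\log\cosh u-(\nu-1)u,&|u|\le1,\\
2-\nu-\log2+\log(1+e^{-g(u)}),&u\ge1.
\end{cases}
\]
This function is Lipschitz and bounded below on $\mathbb R$. On $(0,\infty)$,
both $\psi$ and $u\psi'(u)$ are bounded. For some $u_0\in(0,1)$, it is negative on
$(0,u_0)$ and positive on $(u_0,\infty)$, and it has a positive limit. Define
\[
\mathcal M(a)=\int_0^\infty\psi(u)u^{-1-a}\,du,\qquad0<a<1.
\]
Then $u_0^a\mathcal M(a)$ decreases strictly from $+\infty$ to $-\infty$, so
$\mathcal M$ has a unique zero $a_\nu$. Below, $C$ denotes positive constants
that depend only on $\nu$ and $a$.

\emph{The algorithm.} Fix $a\in(a_\nu,1)$. Let $u_1\in(0,u_0)$ minimize $\psi$,
and put $\bar\psi(u)=\psi(\min\{u,u_1\})$. This function is convex, so
$\bar k(m)=\nu m-\bar\psi(-m)$ is concave, and $k(m)\le\bar k(m)\le m$. Define
$\delta>0$, $\mu$ and $\Gamma$ as in Section~\ref{s:relax}. As there,
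$\E m_-\le\mu/\sqrt{2\delta}$, and for $0\le t\le1/3$,
\[
\E k(tm)\ge\tfrac23t\mu-\E\Delta(t,m_-),\qquad
\Delta(t,u)=\psi(tu)-t\bar\psi(u)\ge-tu.
\]

For a small fixed $t_1\le1/3$, we claim that
$\int_0^{t_1}\Delta(t,u)t^{-1-a}\,dt\le0$ for all $u\ge0$. If $t_1u\le u_1$, then
the integrand is nonpositive by convexity. Otherwise, we use that
$\int_0^x\psi(v)v^{-1-a}\,dv\le-1/C$ for all $x\ge u_1$, which follows from
$\mathcal M(a)<0$ and the sign pattern of $\psi$. The integral is then at most
$-(u_1/t_1)^a/C+Ct_1^{1-a}$, which is negative for small $t_1$.

Integrating against $t^{-1-a}$ over $[t_0,t_1]$ now gives
\[
\frac\Gamma{at_0^a}\ge\frac\mu{1-a}
\Big[\frac23\big(t_1^{1-a}-t_0^{1-a}\big)-\frac{t_0^{1-a}}{\sqrt{2\delta}}\Big].
\]
Taking $t_0^{1-a}=\sqrt\delta\,t_1^{1-a}/4$ yields
$\Gamma\ge\delta^{(2-a)/(2-2a)}/C$. For $\Lambda^*\ge2$, the linear program and
line search of Section~\ref{s:comp}, applied to the new $\bar k$ and $k$,
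therefore achieve
\begin{equation}\label{poweralg}
\Lambda(\hat\bth)\ge C^{-1}n(\Lambda^*/n)^{(2-a)/(2-2a)}-1.
\end{equation}

\emph{The lower bound.} We first replace Proposition~\ref{p:basic}(b) and (c).
For $u>0$, $v,\alpha\in\mathbb R$ and $0<\eps<1$,
\begin{equation}\label{perturb}
\frac12\sum_\pm\psi(u+v\pm\alpha)\ge\psi(u)
-C\min\{u,1\}\Big(\frac{|v|}u+\eps\Big)-\frac C\eps\min\{\alpha^2,1\}.
\end{equation}
For $u<1/2$, remove $v$ by the Lipschitz property. Then use convexity on $[-1,1]$
if $|\alpha|\le1/2$, and the lower bound on $\psi$ otherwise. For $u\ge1/2$, the
bounds on $\psi$ and $u\psi'$ give $\psi(u+x)\ge\psi(u)-C\min\{|x|/u,1\}$. Apply
this with $x=v\pm\alpha$, and use
$\min\{|\alpha|,1\}\le\eps+\min\{\alpha^2,1\}/\eps$.

Fix a rational $a\in(0,a_\nu)$. Put $c_j=1/\lceil j^{1/a}\rceil$ and
$b=a\mathcal M(a)/3>0$. By dominated convergence,
$t^{-a}\sum_{j\ge1}\psi(tc_j)$ tends to $\int_0^\infty\psi(x^{-1/a})\,dx=3b$ as
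$t\to\infty$. Thus, for all $t>0$,
\begin{equation}\label{powersum}
\sum_{j\ge1}\psi(tc_j)\ge2bt^a-C,\qquad
\sum_{j\ge1}\min\{tc_j,1\}\le C\min\{t,t^a\}.
\end{equation}

We use the forms $\zeta_i$ and the edge forms of Section~\ref{s:hard}, again with
$\eta=\eps^2/(4q)$. Positive constants $\eps,\eps_1,\eps_2,q,K$ will be chosen in
that order. Let $Q$ and $\tau$ be large fixed powers of $P$. Put
$J=\lceil C_0\tau^a\rceil$ for a fixed integer $C_0\ge u_0^{-a}$, put
$N=Q\lceil\eps_1\tau^{2-a}\rceil$, and take a rational
$\lambda\in[b\tau^{a-1}/2,b\tau^{a-1}]$. Besides the edge forms, the sample has
the forms $-(t+\zeta_i)c_j$, for $i\in[Q]$ and $j\in[J]$, and $N$ copies of $ht$,
where
\[
Nh=Q\Big(\nu\sum_{j\le J}c_j+\lambda\Big)\in[Q,CQ].
\]

Suppose that the value is at most $\eta$. The sum of all the forms is a positive
multiple of $t$, so we may assume that $t>0$. Apply \eqref{bulk} and
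\eqref{perturb}. The terms in $\alpha$ have a nonpositive sum, because
$QJ/N\to0$ as $\tau\to\infty$. By \eqref{noise} and \eqref{powersum}, the other
error terms sum to at most $CQ(\eps t^a+\sqrt q\,V)$. This is at most
$Q(bt^a+KV)$ for small $\eps$ and large $K$. The edge forms contribute at most
the left side of \eqref{edge}, so the total contribution is at most
\[
Q\Big[\lambda t+bt^a-\sum_{j\le J}\psi(tc_j)\Big]-\frac N2r(ht)+(3\kappa+2)Q.
\]
If $t\le\tau$, then $\lambda t\le bt^a$, and $\psi(tc_j)\le0$ for $j>J$. The
bracket is then at most $C$, by \eqref{powersum}. If $t\ge\tau$, then the bracket
is at most $C\tau^{a-1}t$. Since $h\tau\le1$ for large $\tau$, convexity gives
\[
\tfrac N2r(ht)\ge0.15Nh^2\tau t\ge0.1Q\tau^{a-1}t/\eps_1,
\]
which dominates for small $\eps_1$. Hence $\Lambda^*=O(Q)$.

Suppose that the value is $1$. Choose the weights as in Section~\ref{s:hard},
with $\alpha=0$ and $t=\eps_2\tau$. The total contribution is at least
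\[
\lambda Qt-\frac{Nh^2t^2}2-\frac{CQJ}q
\ge Q\tau^a\Big[\frac{b\eps_2}2-\frac{C\eps_2^2}{\eps_1}-\frac Cq\Big].
\]
The last bracket is a positive constant for small $\eps_2$ and large $q$.

Finally, $n$ has order $Q\tau^{2-a}$. Given $\gamma\in(0,1)$, we may choose the
two powers of $P$ so that $Q$ has order $n^{\gamma'}$, with $\gamma'<\gamma$
arbitrarily close to $\gamma$. Then $Q\tau^a$ has order
$n^{\gamma'+(1-\gamma')a/(2-a)}$. Letting $a$ approach $a_\nu$ from below here,
and from above in \eqref{poweralg}, gives the following result.

\begin{prop}\label{p:steep}
Let $\nu\in(1,2-\log2)$ be rational, and let $\gamma,\chi\in(0,1)$. For the link
with outer slope $\nu$, consider the problem of distinguishing
$\Lambda^*\le n^\gamma$ from $\Lambda^*\ge n^{\gamma+(1-\gamma)\chi}$. It is
NP-hard if $\chi<a_\nu/(2-a_\nu)$. If $\chi>a_\nu/(2-a_\nu)$, then it is solvable
in polynomial time for large $n$, and this also holds for $\gamma=0$.
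\end{prop}

\section{Concluding remarks}

\begin{rem}
For model \eqref{model}, Proposition~\ref{p:hard} with $S=1$ shows that
$\Lambda^*$ is NP-hard to approximate within any factor $o(n/\log^2n)$. Taking
$S(n)=\lfloor n/R\rfloor$ for a large constant $R$, and using \eqref{alg}, covers
statistics of linear size. Given that $\Lambda^*\ge\delta n$, the largest value of
$\Lambda(\bth)/n$ that a polynomial-time algorithm can guarantee for large $n$ is
\[
\exp\big(-(I+o(1))/\sqrt\delta\big)\quad\text{as }\delta\to0,
\]
unless $\mathrm P=\mathrm{NP}$. Thus the exponential loss in
Proposition~\ref{p:shrink} is unavoidable, and its constant is the right one.
\end{rem}

\begin{rem}
Rescaling the covariates does not change $\Lambda^*$, so the lower bounds hold
with covariates in $[-1,1]^d$. They are nevertheless worst-case statements, and
the covariates in our samples span many orders of magnitude. We make no hardness
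claim for data drawn from \eqref{model}, and there is no conflict with the
fixed-dimension asymptotics of Nguyen and Fryer (2020).
\end{rem}

\begin{rem}
Our lower bounds use balanced samples, so they also apply to the test of
$\bm\beta=\mathbf0$ with a free intercept. For that test, our algorithmic
guarantees are proved only for balanced samples. We have not determined its
threshold when the responses are unbalanced.
\end{rem}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof
verification and the hardness of approximation problems. \emph{Journal of the
ACM}, 45.

Arora, S. and Safra, S. (1998). Probabilistic checking of proofs: a new
characterization of NP. \emph{Journal of the ACM}, 45.

Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear
program. \emph{Mathematical Programming}, 69.

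Chang, Y., Park, J. Y., and Yan, G. (2026). Using SVM to estimate and predict
binary choice models. arXiv:2601.22659.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending
Grothendieck's inequality. In \emph{Proceedings of FOCS}.

Clarkson, K. L., Wang, R., and Woodruff, D. P. (2019). Dimensionality reduction
for Tukey regression. arXiv:1905.05376.

Cortes, C. and Vapnik, V. (1995). Support-vector networks. \emph{Machine
Learning}, 20.

Diakonikolas, I., Kane, D., Manurangsi, P., and Ren, L. (2022). Hardness of
learning a single neuron with adversarial label noise. In \emph{Proceedings of
AISTATS}.

Feige, U. and Lov\'asz, L. (1992). Two-prover one-round proof systems: their
power and their problems. In \emph{Proceedings of STOC}.

Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y. (2012). Agnostic learning
of monomials by halfspaces is hard. \emph{SIAM Journal on Computing}, 41.

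Guruswami, V. and Raghavendra, P. (2009). Hardness of learning halfspaces with
noise. \emph{SIAM Journal on Computing}, 39.

Khot, S. and O'Donnell, R. (2009). SDP gaps and UGC-hardness for Max-Cut-Gain.
\emph{Theory of Computing}, 5.

Nguyen, H. D. and Fryer, D. V. (2020). A binary-response regression model based
on support vector machines. arXiv:2007.11902.

Platt, J. (1999). Probabilistic outputs for support vector machines and
comparisons to regularized likelihood methods. In \emph{Advances in Large Margin
Classifiers}. MIT Press.

Polson, N. G. and Scott, S. L. (2011). Data augmentation for support vector
machines. \emph{Bayesian Analysis}, 6.

Raz, R. (1998). A parallel repetition theorem. \emph{SIAM Journal on Computing},
27.

Sollich, P. (2002). Bayesian methods for support vector machines: evidence and
predictive class probabilities. \emph{Machine Learning}, 46.

Udell, M. and Boyd, S. (2016). Bounding duality gap for separable problems with
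linear constraints. \emph{Computational Optimization and Applications}, 64.

\endgroup
\end{document}
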